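# Minimax Risk of k-Monotone Regression in the Interior Sup-norm as k Grows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimax theory for $k$-monotone regression usually holds the order $k$ fixed. This paper asks how many orders of monotonicity $n$ observations can use. We study equispaced Gaussian regression on $[0,1]$ for a function that is bounded by one and $k$ times monotone on the half-line, with sup-norm loss on a fixed interval $[a,b]\subset(0,1)$. We find the order of the minimax risk uniformly in $2\le k\le\infty$. Over unrestricted estimators, we also find its exact asymptotic constant along every sequence $k_n\to\infty$. For completely monotone functions ($k=\infty$), the risk is asymptotic to an explicit multiple of $\sqrt{\log n\,\log\log n/n}$. Finite orders give this rate if and only if $k_n/\log n$ stays away from zero, and this constant if and only if $k_n/\log n\to\infty$.

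## I. INTRODUCTION

Monotonicity and convexity begin a hierarchy of shape constraints whose $k$th member prescribes the sign of the $k$th derivative. Lebair and Shen [14], [15] proved that the minimax sup-norm rate for $k$-monotone functions of Hölder smoothness $r\in(k-1,k]$ is $(\log n/n)^{r/(2r+1)}$. The order is arbitrary but fixed, and the constant in the lower bound of [15] decays faster than exponentially in $k$.

The hypotheses of [15] satisfy the constraints of all orders up to $k$ simultaneously (see Corollary V.2 there). After reflection and extension by zero, they are $k$ times monotone in the sense of Williamson [18]. These classes decrease with $k$ to the completely monotone functions. It is therefore natural to ask how much each further order reduces the risk, and when further orders stop helping. We answer both questions for bounded functions and interior sup-norm loss, with no Hölder assumption.

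Balabdaoui and Wellner [3], [4] studied pointwise estimation of $k$-monotone densities for fixed $k$. In [3] they link finite and infinite orders through deconvolution on a logarithmic scale, and we use the same change of variable. For completely monotone functions, metric entropy is treated in [10] and deterministic extrapolation in [5]. Growing smoothness is studied under $L_2$ loss, without shape constraints, in [20]. Exact sup-norm constants go back to Korostelev [12] and Donoho [8]. The closest result is that of Golubev, Levit and Tsybakov [11] for analytic functions observed on the whole line, where an iterated logarithm also appears.

Two effects separate our problem from these. For small $k$, positivity limits the number of places where the function can be rough. For large $k$, the end of the design changes the constant throughout the interval. To our knowledge, neither the uniform rate nor the constant, even for $k=\infty$, was previously available.

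Section II states the main result. Section III builds the hypotheses and estimators, Section IV gives the proof, and Section V collects consequences.

*Notation:* We write $\|\cdot\|_{[a,b]}$ for the sup-norm on $[a,b]$, $\|\cdot\|_p$ for $L_p$-norms, and $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Hats on $f$ and $B$ denote estimators. The relation $u_n\sim v_n$ means $u_n/v_n\to1$, and $u_n\asymp v_n$ means that the ratio stays away from $0$ and $\infty$. Positive constants $c,C$ may depend on $a,b,\sigma$ and an auxiliary $\varepsilon$, but not on $n$ or $k$. Inequalities in proofs are for large $n$.

## II. PROBLEM FORMULATION

For $k\in\{2,3,\dots,\infty\}$, let $\mathcal M_k$ be the set of continuous $f:[0,\infty)\to[0,1]$ such that $(-1)^jf^{(j)}$ is nonnegative, nonincreasing and convex on $(0,\infty)$ for every integer $0\le j\le k-2$. By the theorems of Williamson and Bernstein [18], these are exactly the functions

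$$f(x)=\int_{[0,\infty)}\phi(xz)\,d\mu(z),\qquad \phi(y):=\begin{cases}(1-y/k)_+^{k-1},&k<\infty,\\ e^{-y},&k=\infty,\end{cases}\tag{1}$$

where $\mu\ge0$ has mass at most one. We observe

$$y_i=f(x_i)+\sigma e_i,\qquad x_i=i/n,\quad 0\le i\le n,$$

with independent standard normal $e_i$. Fix $\sigma>0$ and $0<a<b<1$, and set

$$R_{n,k}:=\inf_{\hat f}\sup_{f\in\mathcal M_k}\mathbb E\|\hat f-f\|_{[a,b]},$$

where the infimum is over all estimators. We need $a>0$ because $f$ can fall by almost one at an unknown place in $(0,1/n)$. Shape-preserving estimators and the point $x=1$ are treated in Section V.

Let $\kappa:=k-1/2$, and define $\Omega=\Omega_{n,k}$ by

$$\mathcal L(\Omega)=\log n,\qquad \mathcal L(\omega):=\int_0^\omega2\arctan(\kappa/\xi)\,d\xi .$$

Put $\theta:=\kappa/\Omega$ and $m:=\min\{k,\log\Omega\}$. For $\theta\in(0,\infty]$, the function

$$\tau_\theta(u):=\frac2\pi\int_0^1\frac{\xi\arctan(\theta/\xi)}{u^2-\xi^2}\,d\xi,\qquad u>1,\tag{2}$$

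decreases from $\infty$ to $0$. Let $\varrho_\theta(x)$ solve $\tau_\theta(\varrho)=\log(1/x)$, and put $\tau_0:=0$, $\varrho_0:=1$. Then $\varrho_\theta(x)$ is continuous on $[0,\infty]\times(0,1)$, and

$$1\le\varrho_\theta(x)\le\varrho_\infty(x)=(1-x^2)^{-1/2}.$$

**Theorem II.1.** *Fix $\sigma>0$ and $0<a<b<1$.*

*(i) For every sequence $k=k_n\to\infty$, with the value $\infty$ allowed,*

$$R_{n,k}\sim\sigma\left(\frac{2\,\Omega\, m\,e^{-m/k}}{\pi n}\;\max_{x\in[a,b]}\frac{\varrho_\theta(x)}{x}\right)^{1/2}.\tag{3}$$

*(ii) Let $D:=\kappa(n^{1/(2\kappa)}-1)$, with $D:=\frac12\log n$ if $k=\infty$. There are $c,C,n_0$, depending only on $a,b,\sigma$, such that for all $n\ge n_0$ and $2\le k\le\infty$,*

$$c\le R_{n,k}\Big/\sqrt{D\min\{k,\log D\}/n}\le C .$$

Informally, $\Omega$ is the highest frequency in $\log x$ at which a member of $\mathcal M_k$ is visible. If the mass of $\mu$ is shared among $e^j\le\Omega$ locations, this frequency falls to about $\Omega e^{-j/k}$, while the maximum of $e^j$ errors contributes $\sqrt{2j}$. The worst choice is $j=m$. The factor $\varrho_\theta$ is the cost of having no data beyond $x=1$.

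Every sequence of pairs $(n,k)$ with $n\to\infty$ has a subsequence in one of two cases, which we treat separately.

- **Case 1:** $k$ is constant, or $k\to\infty$ with $k\le(\log n)^{2/3}$.
- **Case 2:** $k\ge(\log n)^{2/3}$ and $\theta\to\theta_0\in[0,\infty]$.

For finite $k$, we have $\mathcal L(\omega)=\kappa F(\omega/\kappa)$ with $F(w)=\log(1+w^2)+2w\arctan(1/w)$. Since $F(w)\sim\pi w$ at zero and $F(w)=2\log(ew)+o(1)$ at infinity, $\Omega\asymp D$ uniformly in $k$. Also $\Omega\ge\pi^{-1}\log n$. In Case 1,

$$\Omega\sim(\kappa/e)\,n^{1/(2k-1)},\qquad\theta\to0,\qquad\log\Omega\ge c(\log n)^{1/3}.\tag{4}$$

In Case 2, with $q:=\min\{k,\log n\}$,

$$m=\log\Omega=o(q),\qquad \omega\mathcal L'(\omega)\ge cq\quad\text{for }\omega\ge\Omega/2.\tag{5}$$

Here we used $D\le\frac12n^{1/(2\kappa)}\log n$ and $\omega\mathcal L'(\omega)\asymp\min\{\omega,\kappa\}$.

## III. CONSTRUCTION OF HYPOTHESIS FUNCTIONS AND ESTIMATORS

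Fix $0<\varepsilon<\frac12\min\{a,b-a,1-b\}$.

### A. Construction of Auxiliary Functions

If $\psi$ has the form (1) with a finite signed measure, that measure is unique. Denote its total variation by $\|\psi\|_*$. This norm is invariant under dilation. Let $\bar\psi$ be the step function equal to $\psi(x_i)$ on $(x_{i-1},x_i]$, and put $\phi_1(y):=\int_0^1\phi(y/u)\,du\in\mathcal M_k$.

**Lemma III.1.** *The following hold.*

*(i) $\|\psi_1\psi_2\|_*\le\|\psi_1\|_*\|\psi_2\|_*$.*

*(ii) $\|\bar\psi-\psi\|_{L_2(0,1)}\le\|\psi\|_*/\sqrt n$.*

*(iii) If $\sum_l\|\psi_l\|_*\le1/2$, there is an $f_0$ such that $f_0+\sum_lc_l\psi_l\in\mathcal M_k$ whenever all $|c_l|\le1$.*

*(iv) $\|y\phi_1(y)\|_*\le2$.*

*Proof.* By Leibniz's rule $\mathcal M_k$ is closed under products, so the Jordan decomposition gives (i). The variation of $\psi$ is at most $\|\psi\|_*$, which gives (ii). For (iii), represent $f_0$ by $\sum_l|\mu_l|$, where $\mu_l$ represents $\psi_l$.

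For (iv), let $\psi^\#(\zeta):=\int_0^\infty\psi(y)y^{\zeta-1}dy$. Then

$$\phi^\#(\zeta)=\frac{k^\zeta\,\Gamma(\zeta)\Gamma(k)}{\Gamma(\zeta+k)},\qquad\phi_1^\#(\zeta)=\frac{\phi^\#(\zeta)}{1+\zeta},\tag{6}$$

with $\phi^\#=\Gamma$ if $k=\infty$. Hence

$$(y\phi_1)^\#(\zeta)=\frac{k}{\zeta+k}\Big(1-\frac2{\zeta+2}\Big)\phi^\#(\zeta),$$

where the first factor is $1$ if $k=\infty$. Multiplication by $j/(\zeta+j)$ corresponds to the average $\int_0^1\psi(y/u)ju^{j-1}du$, which does not increase $\|\cdot\|_*$. □

Case 1 requires compactly supported kernels whose supports grow only polynomially in $k$.

**Lemma III.2.** *Let $k<\infty$ and $T:=4k^2/\varepsilon$. There are functions $P,K,\Psi$ supported in $[-2T,2T]$, and $\Theta$ supported in $[-6T,6T]$, such that:*

*(i) $P^{(k)}=\delta_0-K$, $|P|\le1$, $\|K\|_2\le\pi^{-1/2}+3\varepsilon$ and $\|K'\|_2\le C$;*

*(ii) $\Psi(0)=1$, $\|\Psi\|_2^2\le\pi$ and $\|\Psi^{(k)}\|_1\le11T$;*

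*(iii) $0\le\Theta\le1$, $\Theta=1$ on $[-3T,3T]$ and $\|\Theta^{(k)}\|_2\le k^{-1/2}$.*

*Proof.* Convolve the indicator of $[-3T/2,3T/2]$ with $k+2$ centered uniform densities of width $T/(k+2)$. The result $\chi$ takes values in $[0,1]$, equals one on $[-T,T]$ and vanishes outside $[-2T,2T]$. It satisfies $|\chi^{(j)}|\le(\varepsilon/k)^j$ for $j\le k+1$.

Take $\Theta:=\chi(\cdot/3)$ and $\Psi(t):=\chi(t)\sin(t)/t$. Then $\|\Theta^{(k)}\|_2\le(\varepsilon/3k)^k\sqrt{12T}\le k^{-1/2}$. All derivatives of $\sin(t)/t$ are bounded by one, so $|\Psi^{(k)}|\le(1+\varepsilon/k)^k\le e$. This proves (ii) and (iii).

Choose a smooth even $\hat K_0$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-1-\varepsilon,1+\varepsilon]$. Define $\hat P_0:=(1-\hat K_0)/(i\omega)^k$. Then $|P_0|\le1$, $\|P_0^{(j)}\|_2\le1$ for $j<k$, and $P_0^{(k)}=\delta_0-K_0$. For $P:=P_0\chi$ we get

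$$K=K_0\chi-\sum_{j=1}^k\binom kjP_0^{(k-j)}\chi^{(j)}.$$

Thus $\|K\|_2\le\sqrt{(1+\varepsilon)/\pi}+e^\varepsilon-1$. One more differentiation bounds $\|K'\|_2$, because $\chi'$ vanishes near zero. □

For Case 2, let $\varphi$ be either $\phi$ or $\phi_1$, and let $N>0$. Define $A:L_2(0,\infty)\to L_2(0,1)$ by $(Ah)(x):=\int_0^\infty\varphi(xz)h(z)\,dz$. Set

$$\beta_x:=(I+NA^*A)^{-1}\varphi(x\,\cdot),\qquad w_x:=NA\beta_x,\qquad V(x,x'):=w_x(x').$$

It follows directly that

$$\beta_x=\varphi(x\,\cdot)-A^*w_x,\qquad V(x,x')=\langle w_x,w_{x'}\rangle+N\langle\beta_x,\beta_{x'}\rangle,\tag{7}$$

and that $V$ is the continuous kernel of $I-(I+NAA^*)^{-1}$.

**Lemma III.3.** *In Case 2, suppose $\log(N/n)=o(q)$. Uniformly for $x,x'\in[a,b]$,*

$$V(x,x)\sim\frac{\Omega\,\varrho_{\theta_0}(x)}{\pi x},\tag{8}$$

$$V(x,x)-2V(x,x')+V(x',x')\le C\,\Omega^3(\log\Omega)^2|x-x'|^2.\tag{9}$$

*Proof.* (1) *Factorization.* Apply the unitary map $w\mapsto e^{-s/2}w(e^{-s})$ onto $L_2(0,\infty)$. It turns $AA^*$ into the Wiener–Hopf operator $\mathcal W(S)$, that is, the Fourier multiplier

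$$S(\omega):=|\varphi^\#(\tfrac12+i\omega)|^2$$

compressed to the half-line. We use the classical factorization of such operators [13]. Put

$$U:=\log(1+NS),\qquad p:=\frac{NS}{1+NS}.$$

The function $e^{-s/2}\varphi(e^{-s})$ is integrable on $\mathbb R$. By the Wiener–Lévy theorem, $U$ is therefore the transform of a real, even, integrable function. The part of that function on $(0,\infty)$ has transform $H=(U-i\tilde U)/2$, where the tilde denotes the Hilbert transform.

Let $E:=e^{-H}$. Then $|E|^2=1-p$ and $E=1-\hat g$, with $g$ real, integrable and supported on $[0,\infty)$. Also $g\in L_2$, since $|1-E|\le|H|$. We have

$$\mathcal W(1+NS)^{-1}=\mathcal W(E)\mathcal W(\bar E).$$

The right side is $\mathcal W(|E|^2)$ minus the operator with kernel $\int_0^\infty g(s+r)g(s'+r)\,dr$. Hence, for $x=e^{-s}$ and $x'=e^{-s'}$ in $(0,1]$,

$$\sqrt{xx'}\,V(x,x')=\frac1{2\pi}\int p(\omega)e^{i\omega(s-s')}d\omega+\int_0^\infty g(s+r)g(s'+r)\,dr.\tag{10}$$

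(2) *The symbol.* By (6), $\ell:=-\log S$ satisfies

$$\ell(\omega)=\ell(0)+\sum_{0\le j<k}\log\Big(1+\frac{\omega^2}{(j+1/2)^2}\Big),$$

with the extra term $\log(1+4\omega^2/9)$ if $\varphi=\phi_1$. We have $\ell(0)=O(1)$, because $(1-y)_+\le\phi(y)\le e^{-y/2}$. Comparison of sums with integrals gives, for $\omega>0$,

$$|\ell'|+|\ell''|\le C,\qquad\ell'(\omega)=\mathcal L'(\omega)+O\big(1/(1+\omega)\big).$$

Thus $\log NS(\Omega u)=\log n-\mathcal L(\Omega u)+o(q)+O(\log(2+u))$ for $u\ge0$. By (5), $p(\Omega u)\to1$ locally uniformly on $|u|<1$. For each fixed $\delta>0$ and large $n$, (5) also gives

$$\Omega\,p(\Omega u)\le\Omega\,NS(\Omega u)\le|u|^{-cq}\qquad(|u|\ge1+\delta).\tag{11}$$

In particular, $\int p\sim2\Omega$ and $\int\omega^2p\le C\Omega^3$.

(3) *The phase.* The function $v(u):=U'(\Omega u)=-(p\ell')(\Omega u)$ is odd. It satisfies $|v(u)|\le Cp(\Omega u)$ and $|v'(u)|\le C\Omega p(\Omega u)$, and it tends to $-2\arctan(\theta_0/u)$ on $(0,1)$. Moreover,

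$$\tilde U'(\Omega u)=\tilde v(u)=\frac2\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\xi\,v(\xi)}{u^2-\xi^2}\,d\xi .$$

Use bounded convergence on $[0,1+\delta]$ and (11) beyond it. This shows that $\tilde v(u)\to-2\tau_{\theta_0}(|u|)$ locally uniformly on $|u|>1$.

Splitting the integral at $|u|/2$ gives $|\tilde v(u)|\le Cu^{-2}$ for $|u|\ge4$. Splitting the Hilbert transform at distances $1/\Omega$ and $1$ from its singularity gives $|\tilde v|\le C\log\Omega$ everywhere. Therefore

$$|E'(\Omega u)|\le\begin{cases}C\log\Omega,&|u|\le4,\\ Cu^{-2},&|u|>4.\end{cases}\tag{12}$$

(4) *Proof of (8).* Fix $h\in\mathbb R$. Plancherel's identity and dominated convergence, justified by (12) and $|E|\le1$, give

$$\begin{aligned}\frac1\Omega\int_0^\infty(1-\cos ht)\,g(t)^2dt&=\frac1{4\pi}\int|E(\Omega u+h)-E(\Omega u)|^2du\\&\to\frac1\pi\int_1^\infty\big(1-\cos(h\tau_{\theta_0}(u))\big)\,du .\end{aligned}$$

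These are Lévy exponents of symmetric infinitely divisible laws. When such laws converge, their Lévy measures converge against bounded continuous functions vanishing near zero [17, Theorem 8.7]. The limit measure has no atoms in $(0,\infty)$, so for $s>0$,

$$\frac1\Omega\int_s^\infty g^2\to\frac1\pi\big|\{u>1:\tau_{\theta_0}(u)>s\}\big|=\frac{\varrho_{\theta_0}(e^{-s})-1}{\pi}.$$

The convergence is locally uniform by monotonicity. Together with (10), this proves (8).

(5) *Proof of (9).* The transform of $tg(t)$ has modulus $|E'|$. By (12), this function and its derivative have squared $L_2$-norms at most $C\Omega^3(\log\Omega)^2$. The same bound follows for $\int_{\log(1/b)}^\infty(g')^2$.

The right side of (10) is the Gram kernel of the vectors $\big(\sqrt{p/2\pi}\,e^{i\omega s},\,g(s+\cdot)\big)$. For $e^{-s}\in[a,b]$, they have norm $O(\sqrt\Omega)$ and Lipschitz constant $O(\Omega^{3/2}\log\Omega)$ in $s$. Multiplication by $e^{s/2}$ preserves both bounds. □

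### B. Construction of the Hypotheses

*Case 1.* For $t>0$, define $\Lambda_t$ by $\Lambda_t^\kappa=\sqrt n\,(k-1)!\,t^{1-k}$. By (4) and Stirling's formula, $\Lambda_t\asymp\Omega$ for fixed $t$, and $\Lambda_t\sim\Omega/t$ if $k\to\infty$. Put

$$M:=\lceil e^{(1-\varepsilon)m}\rceil,\qquad\gamma:=(1-\varepsilon)\sqrt{2m},$$

$$\lambda:=\Lambda_{a+\varepsilon}(22\sigma\gamma MT)^{-1/\kappa},\qquad h:=\sigma\gamma\sqrt{\lambda/(\pi n)}.$$

Then $\lambda\asymp\Omega$ and $MT/\lambda\to0$ by (4). So we can place $M$ functions $\psi_l:=h\Psi(\lambda(\cdot-t_l))$ with disjoint supports in $[a,a+\varepsilon]$. Taylor's formula from the right gives

$$\|\psi_l\|_*\le\frac{(a+\varepsilon)^{k-1}}{(k-1)!}\,11Th\lambda^{k-1}\le\frac1{2M}.$$

By Lemma III.1(iii), there is an $f_0$ such that

$$f_0+\sum_lc_l\psi_l\in\mathcal M_k\qquad\text{for all }c\in\{-1,1\}^M.\tag{13}$$

*Case 2.* Use $\varphi=\phi_1$ and $N=n\Omega^{-8}$, which (5) permits in Lemma III.3. Let $\eta(x):=x/(x+\varepsilon a)$ and $\psi_t:=\eta w_t$, with $\psi_t(0)=0$.

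We have $1-\eta\in\mathcal M_\infty\subset\mathcal M_k$ and $\eta(x)=x(1-\eta(x))/(\varepsilon a)$. Lemma III.1(i) and (iv) therefore give

$$\|\eta\,\phi_1(z\,\cdot)\|_*\le\min\{2,\,2/(\varepsilon az)\}.$$

This bound is square integrable in $z$. By the Cauchy–Schwarz inequality and (7),

$$\|\psi_t\|_*\le CN\|\beta_t\|_2\le C\sqrt{NV(t,t)}.\tag{14}$$

Choose a fixed nondegenerate $[a',b']\subset[a,b]$ on which $\varrho_{\theta_0}(x)/x$ is at least $1-\varepsilon$ times its maximum over $[a,b]$. Take $\lceil\Omega^2\rceil$ equally spaced points $t_l$ spanning $[a',b']$, and consider

$$f=f_0+\frac\sigma{\sqrt n}\sum_lc_l\psi_{t_l},\qquad c_l\ \text{independent }N(0,1).\tag{15}$$

With probability tending to one, all $|c_l|\le\Omega$. By (14), $\sigma n^{-1/2}\Omega\sum_l\|\psi_{t_l}\|_*=O(\Omega^{-1/2})$. Lemma III.1(iii) thus provides a deterministic $f_0$ for which $\mathbb P(f\in\mathcal M_k)\to1$.

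### C. Construction of the Estimators

By adding independent Brownian bridges to the data, as in [6], we can form a process

$$dY=\bar f\,dx+\sigma n^{-1/2}dW\quad\text{on }[0,1],$$

where $W$ is Brownian motion. The loss is convex, so averaging over the bridges removes this randomization without increasing the risk. By Lemma III.1(ii),

$$\Big|\int w\,(\bar f-f)\Big|\le\|w\|_2/\sqrt n\qquad(f\in\mathcal M_k).\tag{16}$$

*Case 1.* We select the bandwidth locally, in the spirit of [16], and use the shape constraint to control the bias, as in [7], [9].

Let $\Lambda:=\Lambda_{a-\varepsilon}$ and $s_0:=\sqrt{\Lambda/n}$. By (1), $\nu:=(-1)^kf^{(k)}$ is a positive measure with

$$\nu([a-\varepsilon,1])\le(k-1)!\,(a-\varepsilon)^{1-k}=\Lambda^{k-1}s_0 .$$

Put $\lambda_j:=\Lambda e^{-j/k}$ for $0\le j\le J$, where $J$ is the last index with $\lambda_J\ge7T/\varepsilon$. The *cells of level $j$* are the intervals $[i/\lambda_j,(i+1)/\lambda_j)$ that meet $[a,b]$. For such a cell $I$, with midpoint $t_I$, define

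$$B_I:=\lambda_j^{1-k}\int\Theta(\lambda_j(t-t_I))\,d\nu(t)=\int\lambda_j\Theta^{(k)}(\lambda_j(t-t_I))f(t)\,dt .$$

These integrands are supported in $[a-\varepsilon,b+\varepsilon]$. Lemma III.2 and $\nu\ge0$ give

$$\Big|f(x)-\int\lambda_jK(\lambda_j(x-t))f(t)\,dt\Big|\le B_I\qquad(x\in I).\tag{17}$$

Let $\hat B_I$ be the second expression for $B_I$, with $dY$ in place of $f\,dt$. *Accept* $I$ if it has level zero or if $\hat B_I\le(2+4\sigma)s_0$. Let $\hat\jmath=\hat\jmath(x)$ be the highest level of an accepted cell containing $x$, and set

$$\hat f(x):=\int\lambda_{\hat\jmath}K(\lambda_{\hat\jmath}(x-t))\,dY(t).\tag{18}$$

*Case 2.* Let $d:=\lfloor q\rfloor-1$, and use $\varphi=\phi$ and $N=d^2n^{1+1/d}$. Then $\log(N/n)=o(q)$. Set

$$\hat f(x):=\int_0^1w_x\,dY.\tag{19}$$

## IV. PROOF OF THE MAIN RESULT

We use the Borell–TIS, Dudley and Slepian inequalities in their standard forms [1]. We also use Anderson's inequality [2]: among the translates of a symmetric convex set, a Gaussian law gives the most mass to the one centered at its mean.

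*Proof of Theorem II.1.* **Case 1.**

(1) *Lower bound.* Give the signs in (13) the uniform prior, following [12]. By Lemma III.1(ii),

$$\Big(\sum_i\psi_l(x_i)^2\Big)^{1/2}\le\sigma\gamma+1.$$

The supports are disjoint, so no rule recovers all signs with probability above $\Phi(\gamma+1/\sigma)^M$, where $\Phi$ is the standard normal distribution function. An error smaller than $h$ at every $t_l$ would recover them all. Hence

$$R_{n,k}\ge h\big(1-\Phi(\gamma+1/\sigma)^M\big).$$

For constant $k$, this is at least $c\sqrt{\Omega/n}$. If $k\to\infty$, then $m\to\infty$ and $\gamma^2/2=(1-\varepsilon)^2m$, so the bracket tends to one. Moreover, $\lambda\sim\Omega e^{-(1-\varepsilon)m/k}/(a+\varepsilon)$. Thus

$$R_{n,k}\ge(1-\varepsilon-o(1))\,\sigma\sqrt{\frac{2\Omega me^{-m/k}}{\pi(a+\varepsilon)n}}.\tag{20}$$

(2) *Upper bound.* Fix $f\in\mathcal M_k$ and consider (18). Call a cell *heavy* if $B_I>s_0$. No cell of level zero is heavy. At level $j$ the windows defining $B_I$ overlap at most $13T$ times, so $\sum_IB_I\le13Te^js_0$. At most $13Te^j$ cells of that level are therefore heavy.

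Call a cell of level $j$ *relevant* if it is heavy, or meets a heavy cell of level $j+1$, or has $j=J$. These cells are deterministic, and their number at level $j$ is at most

$$N_j:=Ck^2\min\{e^j,\Omega\}.$$

Let $\zeta_I$ be the noise in $\hat B_I$. It has variance at most $\sigma^2s_0^2e^{-j/k}/k$, and $|\hat B_I-B_I-\zeta_I|\le s_0$ by (16). Call a relevant cell *faulty* if $|\zeta_I|>4\sigma s_0$. Then

$$\mathbb P(I\text{ is faulty})\le2\exp(-8ke^{j/k})\le2e^{-8(k+j)}.\tag{21}$$

Let $Z_I$ be the supremum over $I$ of the absolute noise in the kernel estimator of level $j$. Bound this noise by its value at $t_I$ plus the integral of its absolute derivative. Lemma III.2(i) then gives $\mathbb EZ_I^2\le Cs_0^2e^{-j/k}$. If $I$ is the cell selected at $x$, then (16), (17) and the acceptance rule yield

$$|\hat f(x)-f(x)|\le Cs_0+|\zeta_I|+Z_I.$$

Let $j^*(x)$ be the highest level at which the cell containing $x$ is not heavy. All cells containing $x$ at levels $j\ge j^*(x)$ are relevant. The one at level $j^*(x)$ is accepted unless it is faulty. So either the selected cell is relevant and not faulty, or $x$ lies in a faulty cell of level at least $\hat\jmath(x)$. It follows that

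$$\|\hat f-f\|_{[a,b]}\le Cs_0+\max_{I\text{ relevant}}Z_I+\sum_{I\text{ faulty}}\max_{I'}\big(|\zeta_{I'}|+Z_{I'}\big),\tag{22}$$

where $I'$ runs over the cells that meet $I$ and have level at most that of $I$.

If $I$ has level $j$, there are at most $3(j+1)e^j$ such cells $I'$. By (21) and the Cauchy–Schwarz inequality, the last term of (22) has expectation at most

$$Cs_0\sum_jk^2e^j\,e^{-4(k+j)}\sqrt{(j+1)e^j}\le Cs_0.$$

For the middle term, put $\gamma_j^2:=2\log(N_j(j+1)^2)$. By the Borell–TIS inequality and a union bound, with probability at least $1-2e^{-t^2/2}$ every relevant cell satisfies

$$Z_I\le Cs_0+\sigma s_0e^{-j/(2k)}\|K\|_2(\gamma_j+t).$$

Since $\log(j+1)\le\log k+j/k$,

$$e^{-j/k}\gamma_j^2\le2e^{-j/k}\min\{j,\log\Omega\}+C\log k\le2me^{-m/k}+C\log k.$$

Integrating over $t$, we obtain

$$R_{n,k}\le Cs_0+\sigma s_0(\pi^{-1/2}+3\varepsilon)\sqrt{2me^{-m/k}+C\log k}.\tag{23}$$

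For constant $k$, the two bounds give $R_{n,k}\asymp\sqrt{\Omega/n}$. If $k\to\infty$, then (4) gives $\log k=o(m)$ and $\max\varrho_\theta(x)/x\to1/a$. Also $s_0^2\sim\Omega/((a-\varepsilon)n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (20) and (23) proves (3).

**Case 2.** Put $V^*:=\Omega\max_{[a,b]}\varrho_{\theta_0}(x)/(\pi x)\asymp\Omega$. By (5), we must show that $R_{n,k}\sim\sigma\sqrt{2V^*\log\Omega/n}$.

(1) *Lower bound.* Under the prior (15), the posterior law of $(f(x_i))_i$ is Gaussian with a deterministic covariance matrix $Q$. Let $x_i\in[a',b']$, and let $t=t_l$ be the nearest grid point. Revealing all coefficients except $c_l$ can only reduce the posterior variance, so

$$Q_{ii}\ge\frac{\sigma^2}n\cdot\frac{\psi_t(x_i)^2}{1+\|\bar\psi_t\|_2^2}.$$

By (7), (14) and Lemma III.1(ii), $\|\bar\psi_t\|_2\le\sqrt{V(t,t)}+1$. By (9), $V(t,x_i)\sim V(t,t)$. Since $\eta\ge1-\varepsilon$ on $[a,b]$, (8) gives

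$$Q_{ii}\ge v_0:=(1-\varepsilon)^4\sigma^2V^*/n.$$

Next, $0\preceq Q\preceq\sigma^2I$, and hence $\sum_jQ_{ij}^2\le\sigma^2Q_{ii}$. Therefore

$$\sum_{j:\,x_j\in[a',b']}\frac{Q_{ij}^2}{Q_{ii}Q_{jj}}\le\frac{\sigma^2}{v_0}\le\frac{Cn}\Omega .$$

Each design point of $[a',b']$ thus has posterior correlation above $\varepsilon$ with at most $Cn/\Omega$ such points. Greedy selection yields at least $c\Omega$ design points whose pairwise correlations are at most $\varepsilon$.

Apply Slepian's inequality to the standardized posterior errors at these points. Their maximum stochastically dominates $\sqrt\varepsilon\,G_0+\sqrt{1-\varepsilon}\max_{1\le i\le c\Omega}G_i$, with independent standard normal $G_i$. By Anderson's inequality, every estimator therefore satisfies

$$\|\hat f-f\|_{[a,b]}\ge(1-\varepsilon)\sqrt{2v_0\log\Omega}$$

with probability $1-o(1)$, uniformly over estimators. Since $\mathbb P(f\in\mathcal M_k)\to1$, letting $\varepsilon\to0$ proves the lower bound.

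(2) *Upper bound.* Consider (19). By (1) and (7),

$$f(x)-\int_0^1w_xf=\int\beta_x\,d\mu,\qquad\beta_x(z)=\phi(xz)-\int_0^1w_x(t)\phi(tz)\,dt.$$

Since $d\le k-1$, the function $\phi^{(d-1)}$ is 1-Lipschitz. Thus $|\beta_x^{(d)}|\le1+\|w_x\|_2$ almost everywhere.

On any interval of length $\Delta:=n^{-1/d}$, it follows that $\beta_x$ is within $(1+\|w_x\|_2)/n$ of a polynomial of degree below $d$. By the Legendre expansion, the sup-norm of such a polynomial on the interval is at most $d\Delta^{-1/2}$ times its $L_2$-norm there. With (7) and our choice of $N$, this gives

$$\sup_{z\ge0}|\beta_x(z)|\le d\Delta^{-1/2}\|\beta_x\|_2+\frac{(d+1)(1+\|w_x\|_2)}n\le C\sqrt{\frac{V(x,x)}n}.\tag{24}$$

Together with (16), this bounds the bias by $C\sqrt{\Omega/n}$, which is negligible.

By (7) and (8), the process $\int w_x\,dW$ has variance at most $(1+o(1))V^*$, and the variances of its increments obey (9). On a grid of mesh $1/(\Omega\log^2\Omega)$, its expected absolute maximum is at most $(1+o(1))\sqrt{2V^*\log\Omega}$. By Dudley's inequality, the oscillation between grid points adds at most

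$$C\int_0^{C\sqrt\Omega/\log\Omega}\sqrt{\log\big(C\Omega^{3/2}\log\Omega/t\big)}\,dt=o(\sqrt\Omega).$$

This proves (3) in Case 2.

Part (i) now follows by passing to subsequences. If (ii) failed, the ratio in it would tend to $0$ or $\infty$ along a sequence in Case 1 or Case 2. This contradicts the bounds above, because $\Omega\asymp D$, $e^{-1}\le e^{-m/k}\le1$ and $1\le\varrho_\theta\le(1-b^2)^{-1/2}$ on $[a,b]$. □

## V. IMPLICATIONS AND EXTENSIONS

We keep the setting of Section II. Substitution in Theorem II.1 gives four explicit regimes.

**Corollary V.1.** *Let $r_{n,k}:=n^{-(k-1)/(2k-1)}$.*

*(i) For fixed finite $k$, $R_{n,k}\asymp r_{n,k}$.*

*(ii) If $k\to\infty$ and $k\le\sqrt{(\log n)/2}$, then*

$$R_{n,k}\sim\frac{\sigma k}{e}\sqrt{\frac2{\pi a}}\;r_{n,k}.$$

*(iii) If $k/\sqrt{\log n}\to\infty$ and $k/\log n\to0$, then*

$$R_{n,k}\sim\sigma\sqrt{\frac{\log n+2k\log k}{e\pi a}}\;r_{n,k}.$$

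*(iv) If $k/\log n\to\infty$, and in particular if $k=\infty$, then*

$$R_{n,k}\sim\frac\sigma\pi\sqrt{\frac{2\log n\,\log\log n}n}\;\max_{x\in[a,b]}\big(x\sqrt{1-x^2}\big)^{-1/2}.$$

The usual sup-norm logarithm is thus absent for fixed $k$, and it emerges as $k$ reaches order $\sqrt{\log n}$. The next corollary says when further orders stop helping.

**Corollary V.2.** *We have $R_{n,k_n}\asymp R_{n,\infty}$ if and only if $\liminf k_n/\log n>0$. We have $R_{n,k_n}\sim R_{n,\infty}$ if and only if $k_n/\log n\to\infty$.*

*Proof.* The first claim follows from Theorem II.1(ii). For the second, in view of Corollary V.1(iv), it remains to consider subsequences with $k_n/\log n\to\alpha\in(0,\infty)$. Then $m\sim\log\log n$ and $m/k\to0$.

Put $\mathcal L_\alpha(\omega):=\int_0^\omega2\arctan(\alpha/\xi)\,d\xi$. Integration by parts in (2) shows that $\Omega\varrho_\theta(x)/\log n$ converges to the root $\omega>\mathcal L_\alpha^{-1}(1)$ of

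$$\frac1{2\pi}\int\frac{(1-\mathcal L_\alpha(|\xi|))_+}{(\omega-\xi)^2}\,d\xi=\log\frac1x .$$

Since $\mathcal L_\alpha<\mathcal L_\infty$ on $(0,\infty)$, this root strictly exceeds the root for $\alpha=\infty$, at every $x$. By (3), the ratio of the risks has a limit greater than one. □

The infimum in [15] is over shape-preserving estimators. That restriction leaves our rates unchanged.

**Corollary V.3.** *The minimax risk over estimators with values in $\mathcal M_k$ lies between $R_{n,k}$ and $2R_{n,k}$.*

*Proof.* Fix $\delta>0$ and a countable subset of $\mathcal M_k$ that is dense for $\|\cdot\|_{[a,b]}$. Replace $\hat f$ by the first member whose distance from $\hat f$ is within $\delta$ of the infimum. Its error is at most $2\|\hat f-f\|_{[a,b]}+\delta$. □

Finally, the condition $b<1$ cannot be dropped, because the last design point is harder than any interior interval when $k$ is large.

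**Corollary V.4.** *If $k=k_n\ge(\log n)^{2/3}$, then*

$$\inf_{\hat f}\sup_{f\in\mathcal M_k}\mathbb E|\hat f(1)-f(1)|\asymp\sqrt{\Omega\min\{k,\log n\}/n}.$$

*For $k=\infty$, this is of order $(\log n)/\sqrt n$.*

*Proof.* We may assume Case 2. By (10), $V(1,1)=\pi^{-1}\int\mathrm{Re}(1-E)$. The function $E-1+H$ is bounded by $|H|^2$, so it is integrable. It is also the transform of a function supported on $[0,\infty)$, so its integral vanishes. This gives the Yovits–Jackson formula [19],

$$V(1,1)=\frac1{2\pi}\int U .$$

Step (2) of Lemma III.3 now shows, for either choice of $(\varphi,N)$ in Section III, that

$$V(1,1)\asymp\int_0^\Omega(\log n-\mathcal L(\omega))\,d\omega=\int_0^\Omega\omega\mathcal L'(\omega)\,d\omega\asymp q\Omega .$$

The upper bound follows from (16), (19) and (24), whose proofs apply at $x=1$.

For the lower bound, take $\psi_t=\eta w_t$ with $t=1$. By (14) and Lemma III.1, both functions $f_0\pm\psi_t/\sqrt{nV(1,1)}$ lie in $\mathcal M_k$ for a suitable $f_0$. Their mean vectors are at Euclidean distance $O(1)$, while their values at $1$ differ by at least $c\sqrt{V(1,1)/n}$. Every test between them errs with probability bounded away from zero, which proves the claim. □

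## VI. CONCLUSION

For bounded functions that are $k$ times monotone on the half-line, we have determined the interior sup-norm minimax rate uniformly in $k$, and the exact constant whenever $k\to\infty$. In terms of rate, a sample of size $n$ can use about $\log n$ orders of monotonicity. We have not determined the exact constant for fixed $k$, or whether shape-preserving estimators attain the constant in (3).
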